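# Five Rates of Regret for Learning When to Communicate in a One-Armed Bandit with Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that can pay other agents for their observations has to learn which observations are worth their cost. Sykulski [2009] modelled this as a bandit problem with covariates and assessed strategies for it by simulation. This report determines how well any strategy can do when the agent controls one arm, sees one covariate that is correlated with the reward, and may request any subset of $p$ further covariates at known, strictly increasing costs. The covariates and reward are jointly normal, and all their parameters, including the noise variance, are unknown.

We prove that, for a known length of play $T$, the minimax regret over a small neighbourhood of any such instance has one of exactly five orders: $\log T$, $T^{1/4}$, $T^{1/3}$, $T^{2/5}$ or $T^{1/2}$. The bounds match up to constant factors, and the order is determined by ties in the value of communication. With two agents, the order is $T^{1/3}$ at the cost where communication ceases to be worthwhile, and $\log T$ at every other cost. Around such a critical instance, the double ϵ-first strategy with maximum likelihood estimates has worst-case regret of order at least $T^{1/2}$, however it is tuned.

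## Contents

1. Introduction
2. Background
3. A Bandit Problem with Costly Communication
4. Lower Bounds
5. Conclusions and Future Work

Bibliography

Appendices I–III

# Chapter 1. Introduction

Many decisions are preceded by a smaller one, namely whether to ask for more information. A doctor who has examined a patient can treat at once or pay for tests first. The tests are wasted on a clear case, but may be valuable in a doubtful one. If the doctor does not know how informative the tests are, then ordering them also serves a second purpose, which is to find out.

The multi-agent bandit problem of [Sykulski, 2009] captures this situation. An agent sees part of a covariate vector, may buy other parts from other agents, and then decides whether to pull an arm. That report introduces the Value Of Communication (VOC), and observes that the agent should communicate when its own covariate lies in a *region of communication*, which for some parameter values does not exist. It proposes the double ϵ-first strategy, which requests and pulls during an initial period and then follows the estimated VOC. The evidence for this strategy is empirical, and a theory of the communication problem is left to future work.

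Here we ask how far any strategy can improve on it. We keep the setting of that report's experiments, in which each agent controls one arm and observes one normal covariate, but we allow any fixed number of agents. Performance is measured by regret, the reward lost relative to an agent that knows the parameters and faces the same costs.

The difficult instances turn out to be those at which the region of communication for some set of covariates is about to appear. Two features then matter. The first is whether the value of that set can be deduced from requests that the agent should make anyway. If it cannot, we call the set *hidden*. The second is whether its VOC curve meets the best curve at an angle or is *tangent* to it. Under the assumptions of Section 3.1, the minimax regret near the instance has the following order.

| | Meets at an angle | Tangent |
|---|---|---|
| Not hidden | $\log T$ | $T^{1/4}$ |
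| Hidden | $T^{1/3}$ | $T^{2/5}$ |

The order is $T^{1/2}$ when two sets that are somewhere optimal have identical curves. Theorem 3.1 shows that this list is complete, however many ties occur at once. For two agents, it shows that the best rate at the critical cost is $T^{1/3}$. Theorem 4.3 shows that double ϵ-first, run with maximum likelihood estimates, cannot do better than $T^{1/2}$ there.

Chapter 2 reviews earlier work. Chapter 3 states the classification and constructs strategies that attain the five rates. Chapter 4 proves the lower bounds, and Chapter 5 concludes. The lemmas are proved in the appendices.

# Chapter 2. Background

Our problem joins two lines of research: bandits with freely observed covariates (Section 2.1) and learning with costly information (Section 2.2).

## 2.1 Bandits with Covariates

The **one-armed bandit with covariates** originates in [Woodroofe, 1979]. Its minimax regret was related to a **margin condition** in [Goldenshluger and Zeevi, 2009]. If the gap between the arms is below $w$ with probability of order $w^\kappa$, and $0<\kappa<1$, then the regret has order $T^{(1-\kappa)/2}$. The case $\kappa=1$ gives logarithmic regret (see also [Goldenshluger and Zeevi, 2013]). This mechanism produces our rates $\log T$ and $T^{1/4}$.

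Exploration can be unnecessary when good decisions are themselves informative. This idea appears as **covariate diversity** in [Bastani et al., 2021], and as a spanning condition on the optimal actions in [Hao et al., 2020; Papini et al., 2021]. The absence of hidden sets plays the same role here.

Without such a condition, the cost of learning must be balanced against the margin. A balance of this kind gives the upper bound of order $T^{1/3}$, up to logarithms, in [Raghavan et al., 2023]. It also underlies the nonparametric rates of [Rigollet and Zeevi, 2010], whose lower bounds, like ours, concern decisions on small regions of the covariate space.

## 2.2 Costly Information

Prediction with **purchased features** was studied in [Zolghadr et al., 2013]. For bandits with costly observations that take finitely many values, [Atan and van der Schaar, 2016] obtained regret of order $T^{1/2}$ up to logarithms. For regression in which payment reduces the noise in the features, [Merlis et al., 2025] found the rates $T^{1/2}$ and $T^{2/3}$, again up to logarithms. Their $T^{1/2}$ lower bound uses two nearly equally good purchases, as ours does.

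## 2.3 Summary

The results of Section 2.2 are worst-case rates over a whole model. We find the rate near each instance, where the margin exponent and the available information both follow from the geometry of the VOC. The outcome resembles in spirit the classification of partial monitoring games [Bartók et al., 2014]. We know of no earlier classification of this kind for purchased covariates.

# Chapter 3. A Bandit Problem with Costly Communication

Section 3.1 sets out the framework and Section 3.2 states the main theorem. Sections 3.3 and 3.4 construct and analyse the strategy that gives its upper bounds.

## 3.1 The Framework

At each time $t=1,\dots,T$ the agent observes $x_t\in\mathbb R$, while other agents hold the coordinates of $z_t\in\mathbb R^p$, where $p\ge1$. The agent requests a set $D_t\subseteq\{1,\dots,p\}$, pays $\Pi(D_t)$ and observes $z_{t,D_t}$. It then decides whether to pull an arm with reward

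$$r_t=\alpha_0+\alpha_1x_t+\beta^\top z_t+\eta_t .$$

The reward is collected and observed only if the arm is pulled. Write $y_t=r_t$ in that case and $y_t=0$ otherwise. The costs are known, with $\Pi(\emptyset)=0$ and $\Pi(D)<\Pi(E)$ whenever $D\subsetneq E$.

The vectors $(x_t,z_t,r_t)$ are i.i.d. and normal with positive definite covariance. An *instance* $\theta$ consists of their mean and covariance, which are unknown. Let $\Theta$ be the open set of instances for which $\mu(x)=\mathbb E(r\mid x)$ is not constant.

Put $\Sigma=\mathrm{Cov}(z\mid x)$, $\gamma=\mathrm{Cov}(z,r\mid x)$ and $v=\mathrm{Var}(r\mid x)$. Whenever we perturb $\Sigma$ or $\gamma$, we hold fixed $v$, the law of $x$, and the conditional means of $z$ and $r$ given $x$.

The prediction $f_D=\mathbb E(r\mid x,z_D)$ has coefficient vector $b_D=\Sigma_D^{-1}\gamma_D$ on $z_D$. Given $x$, it is normal with mean $\mu(x)$ and variance $s_D^2=\gamma_D^\top\Sigma_D^{-1}\gamma_D$, where $s_\emptyset=0$. For indices in $D$,

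$$\frac{\partial s_D^2}{\partial\gamma_i}=2b_{D,i},\qquad \frac{\partial s_D^2}{\partial\Sigma_{ij}}=-2b_{D,i}b_{D,j}\quad(i\ne j).\tag{3.1}$$

For $u,s\ge0$ let $g(u,s)=\mathbb E(s\xi-u)^+$, with $\xi$ standard normal. Writing $\phi$ and $\Phi$ for the density and distribution function of $\xi$, we have for $s>0$

$$\partial_ug=-\Phi(-u/s),\qquad \partial_sg=\phi(u/s),\qquad g(0,s)=\phi(0)s.\tag{3.2}$$

An agent that knows $\theta$ pulls when $f_D>0$, and $\mathbb E(f_D^+\mid x)=\mu(x)^++g(|\mu(x)|,s_D)$. The VOC of $D$ therefore exceeds the value of silence by

$$V_D(u)=g(u,s_D)-\Pi(D),\qquad u=|\mu(x)|.$$

The *gap* of $D$ is $\Delta_D(u)=\max_EV_E(u)-V_D(u)$, and $D$ is *optimal at $u$* if its gap there is zero.

Let $\mathcal G_t$ denote the agent's history up to and including the choice of $D_t$. The expected loss from the action decision is $\ell_t=\mathbb E(f_{D_t}^+-y_t\mid\mathcal G_t)\ge0$. With $u_t=|\mu(x_t)|$, the regret is

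$$R_T(\theta)=\mathbb E_\theta\sum_{t=1}^T\big(\Delta_{D_t}(u_t)+\ell_t\big).\tag{3.3}$$

The minimax regret $\mathcal R_T(U)$ over a set $U$ is the infimum of $\sup_{\theta\in U}R_T(\theta)$ over all strategies. These may be randomised and may depend on $U$ and $T$.

## 3.2 The Five Types of Instance

For a given instance we use the following terms.

- A **contender** is a set that is optimal at some $u\ge0$. Two distinct contenders of equal cost are **twins**.
- A set is **active** if it is the only optimal set at some $u$. The empty set is always active, because $V_D(u)\to-\Pi(D)$ as $u\to\infty$.
- A contender is **hidden** if it contains indices $i,j$, possibly equal, such that no active set contains both.
- A contender is **tangent** if it is optimal at $u=0$ and some cheaper non-empty set is also optimal there.

Pairs of indices appear because a normal law is determined by its two-dimensional marginals. The last term reflects (3.2), by which every curve with $s_D>0$ has slope $-1/2$ at zero.

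The *type* of an instance is given by the first line of this table that applies.

| Type | Condition | Rate $\varrho(T)$ |
|---|---|---|
| I | There are twins | $T^{1/2}$ |
| II | Some contender is both hidden and tangent | $T^{2/5}$ |
| III | Some contender is hidden | $T^{1/3}$ |
| IV | Some contender is tangent | $T^{1/4}$ |
| V | None of the above | $\log T$ |

**Theorem 3.1** *Fix $p$, $\Pi$ and $\theta_0\in\Theta$, and let $\varrho$ be the rate of the type of $\theta_0$. For every sufficiently small closed ball $U$ of positive radius centred at $\theta_0$, there are constants $c,C>0$ such that, for all large $T$,*

$$c\,\varrho(T)\le\mathcal R_T(U)\le C\,\varrho(T).$$

The upper bound is proved in Section 3.4 and the lower bound in Section 4.1. Throughout, $T$ is large, and $c$ and $C$ are positive constants that may change from line to line. They may depend on $p$, $\Pi$ and $U$, but not on $t$, $T$, the strategy or $\theta\in U$. The density of $u_t$ is bounded above, and is bounded away from zero on bounded intervals, uniformly over $U$.

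Both halves of the proof use the next two lemmas, which are proved in Appendix I. The terms above refer to $\theta_0$, and $U$ is sufficiently small.

**Lemma 3.2**

*(a) If $s_D<s_E$, then $V_E-V_D$ is strictly decreasing. Among contenders, $\Pi(D)<\Pi(E)$ if and only if $s_D<s_E$.*

*(b) If $D$ is a non-empty contender, then every entry of $b_D$ is non-zero.*

*(c) If $D$ is not a contender, then $\Delta_D(u)\ge c$ for all $u$ and all $\theta\in U$.*

*(d) If there are no twins, the cheapest optimal set at any $u$ is the only optimal set just to the right of $u$, and so is active.*

*(e) If $\emptyset$ is optimal at $0$, it is the only optimal set at every $u>0$, and all non-empty contenders are hidden.*

**Lemma 3.3** *For distinct contenders $D$ and $E$, set $\kappa=0$ if they are twins. Otherwise set $\kappa=1/2$ if both are non-empty and optimal at $0$, and $\kappa=1$ if not. Then for all $\theta\in U$ and $w>0$, with the curves evaluated at $\theta$,*

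$$\Pr\nolimits_\theta\big(|V_D(u_t)-V_E(u_t)|\le w\big)\le Cw^\kappa .$$

*In type III, $\kappa=1$ whenever $D$ or $E$ is hidden.*

### 3.2.1 The Two-Agent Problem

Let $p=1$, and write $s=s_{\{1\}}$ and $\Pi=\Pi(\{1\})$. If the covariates have unit variances and correlation $\rho$, then $s=|\beta|\sqrt{1-\rho^2}$.

When $\Pi<s/\sqrt{2\pi}$ both sets are active, and when $\Pi>s/\sqrt{2\pi}$ the only contender is $\emptyset$. Both cases have type V. At the *critical cost* $\Pi=s/\sqrt{2\pi}$, the set $\{1\}$ is hidden and the instance has type III.

This tie is hard to avoid. A connected open set of instances contains a critical one as soon as it has members on both sides of the threshold.

### 3.2.2 Examples of All Five Types

Take $\Sigma=I$, $\gamma_i^2=2^{i-1}$ and $v=2^p$. Then $s_D^2$ takes each value $k=0,\dots,m$ exactly once, where $m=2^p-1$. Call the corresponding set $E_k$. Choose $q_1>\dots>q_m\ge0$ and define costs by

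$$\Pi(E_k)-\Pi(E_{k-1})=g(q_k,\sqrt k)-g(q_k,\sqrt{k-1})>0 .$$

By Lemma 3.2(a), $E_k$ is better than $E_{k-1}$ exactly when $u<q_k$. If $q_m>0$, every set is active and the type is V. If $q_m=0$, every proper subset is active, and the full set is optimal only at zero, where it ties with $E_{m-1}$.

- For $p=1$ the full set is hidden but not tangent, so the rate is $T^{1/3}$.
- For $p=2$ it is hidden and tangent, so the rate is $T^{2/5}$.
- For $p\ge3$ it is tangent, but every pair lies in an active set, so the rate is $T^{1/4}$.

Finally take $p=2$, $\Sigma=I$, $\gamma=(1,1)$, $v=3$ and a cost of $0.2$ per covariate. Both singletons are optimal at zero, so the type is I.

## 3.3 A Strategy for Action and Communication Decisions

Let $\mathcal C$, $\mathcal A$ and $\mathcal H$ be the contenders, active sets and hidden sets of $\theta_0$. The strategy uses plug-in estimates of the VOC for sets outside $\mathcal H$, and optimistic estimates for sets in $\mathcal H$.

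### 3.3.1 Information at No Regret

By continuity and Lemma 3.2(b), for small $U$ we can choose $L$, disjoint intervals $I_A\subset[-L,L]$ for $A\in\mathcal A$, and bounded boxes $Q_D\subset\mathbb R^D$ for non-empty $D\in\mathcal C$, all with non-empty interior, such that for every $\theta\in U$:

- $\emptyset$ is optimal when $|x|>L$;
- $A$ is optimal when $x\in I_A$, and $\mu>0$ on $I_\emptyset$;
- $f_D>0$ on $[-L,L]\times Q_D$.

Call a round *safe* if $x_t\in I_\emptyset$, or if $D_t\neq\emptyset$ and $z_{t,D_t}\in Q_{D_t}$. The strategy always requests $A$ on $I_A$ and always pulls in safe rounds.

For each $A\in\mathcal A$, take all monomials of degree at most two in $(x_t,z_{t,A},r_t)$, including the constant. Multiply them by the indicator of $(x_t,z_{t,A})\in I_A\times Q_A$, which for $A=\emptyset$ means $x_t\in I_\emptyset$. Collect these products in a vector $S_t$. The $S_t$ are i.i.d. and are always observed. Let $\hat\theta_1=\theta_0$, and for $t\ge2$ let $\hat\theta_t$ minimise over $\theta'\in U$ the distance from $\mathbb E_{\theta'}S_1$ to the average of $S_1,\dots,S_{t-1}$. Write $\hat\mu_t$ for the value of $\mu(x_t)$ under $\hat\theta_t$.

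### 3.3.2 Optimism for Hidden Sets

Suppose $D\in\mathcal H$ has been requested at times $t_1<\dots<t_n$. We estimate $s_D$ by matching predicted to collected rewards. Let $\hat s_{D,n}$ minimise $|G_n(s)|$ over the range of $s_D$ on $U$, where

$$G_n(s)=\sum_{k=1}^n\big(\hat\mu_{t_k}^++g(|\hat\mu_{t_k}|,s)-y_{t_k}\big).$$

The estimated VOC is then inflated by

$$B(n)=N^{1/4}n^{-3/4},$$

where $N$ equals $T$, $T^{4/5}$ and $T^{2/3}$ in types I, II and III respectively. The bonus falls to the size of the statistical error at a target sample size $N$. This way of avoiding logarithmic factors is borrowed from the MOSS strategy of [Audibert and Bubeck, 2009].

**Algorithm 3.1** Optimistic VOC strategy at time $t$

1. If $|x_t|>L$, request nothing. If $x_t\in I_A$, request $A$.
2. Otherwise request a set $D\in\mathcal C$ with the largest index $\hat V_D$.
   - For $D\notin\mathcal H$, the index is $V_D(|\hat\mu_t|)$ computed under $\hat\theta_t$.
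   - For $D\in\mathcal H$ with $n_D$ earlier requests, it is $g(|\hat\mu_t|,\hat s_{D,n_D})-\Pi(D)+B(n_D)$, or $+\infty$ if $n_D=0$.
3. Pull if the round is safe, or if the estimate of $f_{D_t}$ is positive.
   - For $D_t\notin\mathcal H$, this estimate is computed under $\hat\theta_t$.
   - For $D_t\in\mathcal H$, it is the ridge regression, with unit penalty, of $r$ on $(1,x,z_{D_t})$ over the earlier safe rounds in which the same set was requested.

## 3.4 Performance of the Strategy

**Theorem 3.4** *For sufficiently small $U$, Algorithm 3.1 satisfies $R_T(\theta)\le C\varrho(T)$ for all $\theta\in U$.*

**Proof** Let $e_t$ be the largest error of $\hat\theta_t$ in any mean or covariance entry of $(x,z_D,r)$, over $D\in\mathcal C\setminus\mathcal H$. Let

$$\zeta_t=\max_{D\in\mathcal H:\ n_D\ge1}\big(|\hat s_{D,n_D}-s_D|-B(n_D)\big)^+,$$

where an empty maximum is zero. Both quantities are determined before $x_t$ is drawn. We need three lemmas, which are proved in Appendix II. Here $\|\cdot\|_k$ is the $L^k$ norm.

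**Lemma 3.5** $\|\sup_{t'\ge t}e_{t'}\|_{10}\le Ct^{-1/2}$.

**Lemma 3.6** *For $D\in\mathcal C\setminus\mathcal H$, $\mathbb E(\ell_t1\{D_t=D\})\le C/t$. For $D\in\mathcal H$, the sum $\Lambda_D=\sum_t\ell_t1\{D_t=D\}$ is at most $CT$, and is at most $C\log^2T$ with probability at least $1-2T^{-2}$.*

**Lemma 3.7** *If $\mathcal H$ is non-empty, then $\mathbb E\zeta_t^2\le C/N$.*

By Lemma 3.6, action decisions contribute at most $C\log T$ to (3.3) when $\mathcal H$ is empty, and at most $C\log^2T$ otherwise. It remains to sum the gaps. Requests made in step 1 have no gap, and first requests of hidden sets contribute at most $C$.

In any other round, let $D=D_t$ and $\Delta=\Delta_D(u_t)$, and let $E$ be an optimal set under $\theta$. By Lemma 3.2(c), $E\in\mathcal C$. All indices are finite in such a round. Since $g$ is 1-Lipschitz in each argument, the index of a set outside $\mathcal H$ is within $Ce_t$ of its true value, while for $H\in\mathcal H$,

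$$-Ce_t-\zeta_t\le\hat V_H-V_H(u_t)\le Ce_t+\zeta_t+2B(n_H).$$

As $\hat V_D\ge\hat V_E$, we get $\Delta\le Ce_t$ if neither $D$ nor $E$ is hidden. Otherwise

$$\Delta\le Ce_t+2\zeta_t+2B(n_D)1\{D\in\mathcal H\}.\tag{3.4}$$

The rounds with $D\in\mathcal H$, $n_D\le N$ and $\Delta\le4B(n_D)$ contribute at most $4|\mathcal H|\sum_{n\le N}B(n)\le C\sqrt N$. In every other round covered by (3.4) we have $\Delta\le C(e_t+\zeta_t+N^{-1/2})$, because $B(n)\le N^{-1/2}$ for $n>N$.

If $w$ is determined before $x_t$, then Lemma 3.3 and Jensen's inequality give

$$\mathbb E\big[|V_D-V_E|(u_t)\,1\{|V_D-V_E|(u_t)\le w\}\big]\le C\,\mathbb Ew^{1+\kappa}\le C(\mathbb Ew^2)^{(1+\kappa)/2}.$$

By Lemmas 3.5 and 3.7, each pair $(D,E)$ therefore contributes at most $C\sum_tt^{-(1+\kappa)/2}$, with a further $CTN^{-(1+\kappa)/2}$ if one of its members is hidden. Up to constants, the totals are as follows.

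- In type I, $\kappa\ge0$ and $N=T$, which gives $T^{1/2}$.
- In type II, $\kappa\ge1/2$, which gives $\sqrt N+TN^{-3/4}+T^{1/4}$, of order $T^{2/5}$.
- In type III, $\kappa=1$ for pairs with a hidden member and $\kappa\ge1/2$ for the rest. This gives $\sqrt N+T/N+T^{1/4}$, of order $T^{1/3}$.
- In type IV, no set is hidden and $\kappa\ge1/2$, which gives $T^{1/4}$.
- In type V, no set is hidden and $\kappa=1$, which gives $\log T$. □

Advance knowledge of a small ball is not essential.

**Corollary 3.8** *For compact $K\subset\Theta$, the minimax regret $\mathcal R_T(K)$ is at most a constant times the largest rate of any instance in $K$.*

**Proof** Choose finitely many balls centred in $K$, to which Theorem 3.4 applies, such that the balls of half their radii cover $K$. Request everything and pull for $C\log T$ rounds. With probability at least $1-1/T$, the sample mean and covariance are within a quarter of the smallest radius of $\theta$. On that event, some ball has its centre within three quarters of its radius of the estimate, and any such ball contains $\theta$. Run Algorithm 3.1 for that ball. The initial rounds and the failure event cost $O(\log T)$. □

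## 3.5 Summary

Algorithm 3.1 attains each of the five rates, and it adds an exploration bonus only for hidden sets. For two agents, regret $O(T^{1/3})$ is attainable over every compact subset of $\Theta$.

# Chapter 4. Lower Bounds

We now show that the rates of Chapter 3 cannot be improved (Section 4.1), and that double ϵ-first falls short of them (Section 4.2).

## 4.1 Bounds for All Strategies

We use standard facts about relative entropy $\mathrm{KL}$ (see [Lattimore and Szepesvári, 2020, Chapters 14 and 15]). Pinsker's inequality states that $|P(G)-P'(G)|\le\sqrt{\mathrm{KL}(P,P')/2}$ for any event $G$. The Bretagnolle–Huber inequality states that

$$P(G)+P'(G^c)\ge\tfrac12e^{-\mathrm{KL}(P,P')}.\tag{4.1}$$

For two instances in $U$ at distance $O(\delta)$, the relative entropy between the histories of $t$ rounds is at most $Ct\delta^2$. If only $\Sigma$ and $\gamma$ differ, we may replace $t$ by the expected number of rounds in which the agent requests a set $D$ for which the law of $(x,z_D,r)$ differs. This follows from the chain rule, applied to the larger history that also records every $r_t$.

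**Theorem 4.1** *For every closed ball $U\subset\Theta$ of positive radius centred at $\theta_0$, we have $\mathcal R_T(U)\ge c\,\varrho(T)$ for all large $T$.*

**Proof** We first simplify the ties by a small change of instance. The following lemma is proved in Appendix III.

**Lemma 4.2** *Arbitrarily close to any instance of type I there is one with twins that are both optimal on an interval of positive length. Arbitrarily close to any instance of type II there is one of type II for which $\emptyset$ is not optimal at $0$.*

After moving the centre and passing to a smaller ball, we may assume that $\theta_0$ itself has these properties. In type IV, $\emptyset$ is not optimal at $0$ either, by Lemma 3.2(e). So in types II and IV the cheapest optimal set $A$ at zero is non-empty, and it is optimal just to the right of zero. For any tangent set $D$, the curves $V_A$ and $V_D$ have the same value and slope at zero. Hence, for small $u$,

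$$\Delta_D(u)=V_A(u)-V_D(u)\le Cu^2.\tag{4.2}$$

*Types I and IV.* Let $\delta=T^{-1/2}$. In type I, let $D$ and $A$ be twins that are optimal on a bounded interval $J$. In type IV, let $D$ and $A$ be as in (4.2), and let $J=[0,c_1\sqrt\delta]$ for a small constant $c_1$.

In both cases $D\ne A$ and $\Pi(D)\ge\Pi(A)$, so there is some $i\in D\setminus A$. Define $\theta^\pm$ by adding $\pm\delta\,\mathrm{sign}(b_{D,i})$ to $\gamma_i$, and let superscripts refer to these instances. The curve $V_A$ is unchanged. By (3.1), (3.2) and Lemma 3.2(b), $V_D^+\ge V_D+c\delta$ on $J$.

The curve of each contender $E$ depends smoothly on $\gamma$, so $V_E^++V_E^-\le2V_E+C\delta^2\le2V_A+C\delta^2$ on $J$. For small $c_1$ it follows that, on $J$,

$$\Delta_E^++\Delta_E^-\ge V_D^++V_A-V_E^+-V_E^-\ge c\delta-(V_A-V_D)-C\delta^2\ge c'\delta .$$

The same bound holds for all other sets by Lemma 3.2(c).

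Condition on a value of $x_t$ with $u_t\in J$, and apply (4.1) to the event $\Delta^+_{D_t}(u_t)\ge c'\delta/2$. The relative entropy is at most $CT\delta^2=C$. Summing over $t$ gives

$$R_T(\theta^+)+R_T(\theta^-)\ge c\,T\delta\Pr(u_t\in J).$$

This has order $T^{1/2}$ in type I and $T^{1/4}$ in type IV.

*Types II and III.* Put $q=2$ in type II and $q=1$ in type III. Let $\delta=T^{-q/(2q+1)}$, so that $T\delta^{1/q}=\delta^{-2}$ and $\varrho(T)=1/\delta$.

Let $D$ be hidden and optimal at $u^*$. In type II we choose it tangent, with $u^*=0$. Then $\Delta_D(u)\le C(u-u^*)^q$ just to the right of $u^*$, by (4.2) or by Lipschitz continuity. Take $i,j\in D$ that lie together in no active set, and let $\mathcal S$ be the family of all sets containing both.

Define $\theta'$ by moving $\gamma_i$ (if $i=j$) or $\Sigma_{ij}$ (if $i\ne j$) by $\delta$, in the direction that increases $s_D$. By (3.1) and Lemma 3.2(b), $s_D$ increases by at least $c\delta$. For $E\notin\mathcal S$, the law of $(x,z_E,r)$ is unchanged, and so is $V_E$. Hence, for a small constant $c_1$, every $E\notin\mathcal S$ has gap at least $c\delta$ under $\theta'$ on

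$$J=[u^*,\,u^*+c_1\delta^{1/q}].$$

The expected number $m$ of rounds with $u_t\in J$ has order $\delta^{-2}$.

Under $\theta_0$, by contrast, each $E\in\mathcal S$ satisfies

$$\Pr\big(\Delta_E(u_t)\le w\big)\le Cw^{1/q}.\tag{4.3}$$

If $E$ is not a contender, this follows from Lemma 3.2(c). If it is, then it is hidden and so not active. By Lemma 3.2(d), its gap at each $u$ equals $V_A(u)-V_E(u)$ for some active $A$, and Lemma 3.3 applies with $\kappa\ge1/q$.

Let $n$ be the number of rounds with $D_t\in\mathcal S$, and fix a small $\lambda>0$. We split these rounds according to whether the gap exceeds $\lambda^q\delta$. By (4.3),

$$\mathbb E_{\theta_0}n\le C\lambda\delta^{-2}+\frac{R_T(\theta_0)}{\lambda^q\delta},$$

with $C$ independent of $\lambda$. If $R_T(\theta_0)\ge\lambda^{q+1}/\delta$, we are done. Otherwise $\mathbb E_{\theta_0}n\le C\lambda\delta^{-2}$, so the relative entropy between the histories under $\theta_0$ and $\theta'$ is at most $C\lambda$. The inequalities of Markov and Pinsker then give, for small $\lambda$,

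$$\Pr\nolimits_{\theta'}(n\ge m/4)\le C\lambda+C\sqrt\lambda\le1/4 .$$

By Chebyshev's inequality, at least $m/2$ rounds have $u_t\in J$ with probability at least $3/4$. So with probability at least $1/2$ under $\theta'$, there are at least $m/4$ rounds with $u_t\in J$ and $D_t\notin\mathcal S$. This gives $R_T(\theta')\ge cm\delta\ge c/\delta$.

*Type V.* Let $\theta^a$ be obtained by adding $a\in[0,2a_0]$ to the reward, with $a_0$ small. This replaces $\mu$ by $\mu+a$ and leaves the curves $V_D$ unchanged.

Let $u^*$ be the smallest point at which $\emptyset$ is optimal. By (3.2), every non-empty set has gap at least $c(u-u^*)$ on $[u^*,u^*+1]$. If $u^*>0$, the empty set has gap at least $c(u^*-u)$ on $[0,u^*]$.

For large $t$, put $\delta=t^{-1/2}$ and take $a\le a_0$. With probability at least $c\delta$,

$$\mu(x_t)+a\in[u^*-2\delta/3,\ u^*-\delta/3].$$

For such $x_t$, consider the decision to request nothing and pull. Under $\theta^a$ it loses at least $c\delta$, through the gap if $u^*>0$ and through a negative expected reward if $u^*=0$. Under $\theta^{a+\delta}$, every other decision loses at least $c\delta$.

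By (4.1), the expected losses in round $t$ under $\theta^a$ and $\theta^{a+\delta}$ sum to at least $c\delta^2=c/t$. Integrating over $a\in[0,a_0]$ and summing over $t$ gives $\int_0^{2a_0}R_T(\theta^a)\,da\ge c\log T$. □

Theorems 3.4 and 4.1 together prove Theorem 3.1.

For two agents, the proof of the $T^{1/3}$ bound changes only $\gamma$. That bound therefore holds even if the covariates are known to be centred, their law is known and there is no intercept. The proof does rely on the noise variance being unknown, since otherwise $s^2=v-\mathrm{Var}(\eta_t)$ could be learnt in silence.

## 4.2 The Double ϵ-first Strategy

For two agents, the double ϵ-first strategy of [Sykulski, 2009] requests and pulls in the first $n=\lceil\epsilon T\rceil$ rounds. Afterwards it requests when the estimated VOC exceeds the estimated value of silence, and pulls when the estimated reward is positive.

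The original handles missing values with the EM algorithm. We analyse the version that uses the exact maximum likelihood estimate of $\theta$, recomputed in each round from all observed data. We require $n\ge4$, so that this estimate exists when the initial period ends.

**Theorem 4.3** *Let $p=1$, let $\theta_0\in\Theta$ be an instance for which the cost is critical, and let $U\subset\Theta$ be a closed ball of positive radius centred at $\theta_0$. There is $c>0$ such that, for all $4\le n\le T$, this strategy has $\sup_{\theta\in U}R_T(\theta)\ge c\sqrt T$.*

**Proof** We show that, with probability bounded away from zero, the agent never communicates after round $n$ although it should.

Let $\psi$ be the coefficient of $r$, and $\tau^2$ the residual variance, in the regression of $z$ on $(1,x,r)$. With $\omega=\psi^2/\tau^2$, we have $\gamma=\psi v$ and $\Sigma=\psi^2v+\tau^2$, so

$$s^2=\frac{\omega v^2}{1+\omega v},\qquad \frac{\partial\log s^2}{\partial\log\omega}=\frac1{1+\omega v},\qquad 0<\frac{\partial\log s^2}{\partial\log v}\le2.\tag{4.4}$$

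Let $s_0$ and $\omega_0$ be the values at $\theta_0$. Define $\theta\in U$ by changing $\psi$ so that $\omega=\omega_0e^{c_1/\sqrt n}$, with $c_1$ small. Then $s\ge s_0+c/\sqrt n$. By (3.2), silence has a gap of at least $c/\sqrt n$ on an interval of length $c/\sqrt n$, so $\mathbb E\Delta_\emptyset(u_t)\ge c/n$.

Until the first request after round $n$, the likelihood factorises into terms for $x$, for $r$ given $x$, and for $z$ given $(x,r)$, each with its own parameters (as in [Anderson, 1957]). Thus $\hat\psi$ and $\hat\tau^2$ depend only on the first $n$ rounds, while $\hat v$ is the mean squared least squares residual over all pulls. A request requires $\hat s>s_0$.

Condition on $x_1,\dots,x_T$. Consider the process that follows the strategy but stays silent after round $n$, which agrees with the strategy until its first such request. The residuals $r-\mu(x)$ at its successive pulls can be taken from an i.i.d. $\mathcal N(0,v)$ sequence $\xi_1,\xi_2,\dots$.

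After $m$ pulls, $\hat v\le m^{-1}\sum_{k\le m}\xi_k^2$. These averages form a reverse martingale, with variance $2v^2/n$ at $m=n$. By Doob's inequality, with probability at least $1/2$,

$$\hat v\le ve^{2/\sqrt n}\quad\text{at all times after round }n.\tag{4.5}$$

The residual sum of squares $W$ of $r$ over the first $n$ rounds has law $v\chi^2_{n-2}$, so $\Pr(W\ge v)\ge e^{-1/2}>0.6$. Hence (4.5) and $W\ge v$ both hold with probability at least $0.1$.

Given also the $\xi_k$, the estimates $\hat\psi\sim\mathcal N(\psi,\tau^2/W)$ and $\hat\tau^2\sim\tau^2\chi^2_{n-3}/n$ are independent. Put $K=c_1+4(1+\omega_0v)$. When $W\ge v$, we have $\Pr(|\hat\psi|\le|\psi|)\ge c$. Also $\Pr(\hat\tau^2\ge\tau^2e^{K/\sqrt n})\ge c$ for all $n\ge4$, since this probability is positive for each $n$ and has a positive limit by the central limit theorem.

When all four events occur, $\hat\omega\le\omega_0e^{-4(1+\omega_0v)/\sqrt n}$. By (4.4) and (4.5), $\hat s\le s_0$ at all later times, and the agent never requests again.

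This has probability at least $c$, whatever the values $x_1,\dots,x_T$. Each of the first $n$ rounds also has expected gap at least $c$. Therefore

$$R_T(\theta)\ge cn+c\,\frac{T-n}{n}\ge c\sqrt T.\qquad\square$$

## 4.3 Summary

No strategy improves on the orders attained by Algorithm 3.1. In the two-agent problem, double ϵ-first pays a constant for each explorative request, because it makes these requests regardless of its own covariate. Requests made when $\mu(x)$ is near zero lose almost nothing at the critical cost. Using them lowers the exponent from at least $1/2$ to exactly $1/3$.

# Chapter 5. Conclusions and Future Work

## 5.1 Conclusions

For an agent with one arm and one informative covariate, in a normal model with unknown parameters and known, strictly increasing costs, we have found the local minimax rate at every instance. There are five rates, and the ties among the VOC curves determine which one applies. The result supports the empirical finding of [Sykulski, 2009] that communication decisions can need exploration. It also shows that an exploration bonus is needed at most for hidden sets, and that an initial period of forced communication can be polynomially worse than optimal.

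## 5.2 Future Work

Our constants are not explicit, and we have not studied their dependence on $p$. Algorithm 3.1 is tuned to the length of play and to the type of the central instance. We have not shown that a single strategy attains all five rates at once.

The classification also leaves out agents with several arms or several covariates of their own, and instances in which $\mu$ is constant. With several arms the VOC is a sum of curves of the kind studied here. Such sums might touch to higher order, and it would be interesting to know whether further exponents then occur.

# Appendix I

**Proof of Lemma 3.2:** (a) For $u>0$, (3.2) gives

$$-(V_E-V_D)'(u)=\Phi(-u/s_E)-\Phi(-u/s_D)>0,\tag{A-1}$$

where the last term is read as zero if $s_D=0$. Since $g$ is strictly increasing in $s$, a set cannot be a contender if another set has no smaller $s$ and no larger cost, with one of these inequalities strict. This gives the second statement.

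(b) If $b_{D,i}=0$, then $D\setminus\{i\}$ gives the same prediction at a lower cost.

(c) At $\theta_0$ the gap is positive and continuous, and it tends to $\Pi(D)>0$ as $u\to\infty$. It is therefore bounded away from zero. This persists near $\theta_0$, because $|g(u,s)-g(u,s')|\le|s-s'|$.

(d) By (a), just to the right of $u$ this set beats the other sets that are optimal at $u$. It beats the remaining sets by continuity.

(e) For non-empty $D$, either $V_D$ is the negative constant $-\Pi(D)$, or it decreases strictly from $V_D(0)\le0$. So $\emptyset$ is the only optimal set for $u>0$, and is the only active set. □

**Proof of Lemma 3.3:** There is nothing to prove for twins. Otherwise let $\Pi(D)<\Pi(E)$, so that $s_E-s_D\ge c$ on $U$, and put $h=V_E-V_D$.

It suffices to treat small $w$. There is $u_0$ such that $h\le-c$ on $[u_0,\infty)$ for all $\theta\in U$. Since $u_t$ has bounded density, we need only bound the length of the interval $\{u\le u_0:|h(u)|\le w\}$.

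If $D=\emptyset$, then (A-1) gives $-h'\ge c$ on $[0,u_0]$, so the length is at most $Cw$.

If $D\ne\emptyset$, then (A-1) gives $-h'(u)\ge cu$ there. Hence $h(u)-h(u')\ge c(u'-u)^2$ for $u<u'$, and the length is at most $C\sqrt w$.

Suppose in addition that $D$ and $E$ are not both optimal at zero under $\theta_0$. Then $h(0)>0$ at $\theta_0$. Indeed, if $h(0)\le0$, the contender $E$ could be optimal only at zero, and $D$ would be optimal there too. So there is $u_1>0$ such that $h\ge c$ on $[0,u_1]$ for all $\theta\in U$. On $[u_1,u_0]$ we have $-h'\ge cu_1$, and the length is at most $Cw$.

Finally, suppose that $\kappa=1/2$ in type III. Then $E$ is tangent, so it is not hidden, as the type is not II. By Lemma 3.2(e), $\emptyset$ is not optimal at zero. Thus $D$ is either tangent as well, or is the cheapest optimal set at zero and hence active. In neither case is it hidden. □

# Appendix II

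**Proof of Lemma 3.5:** Fix $A\in\mathcal A$. Conditioned on $(x,z_A)\in I_A\times Q_A$, the laws of $(x,z_A,r)$ form an exponential family. Its statistics are the monomials of degrees one and two, and its natural parameter is that of the unconditioned normal law.

The Jacobian of the map from the natural parameter to the expected statistics is their covariance matrix. This is positive definite, since a non-constant polynomial cannot be constant on an open set. By the inverse function theorem, near $\theta_0$ the mean and covariance of $(x,z_A,r)$ are Lipschitz functions of these expected statistics. The latter are ratios of entries of $\mathbb E_\theta S_1$, with denominators bounded away from zero.

For $D\in\mathcal C\setminus\mathcal H$, each mean or covariance entry of $(x,z_D,r)$ involves at most two coordinates of $z$, and so is an entry for some active set. Writing $\bar S_t$ for the average of $S_1,\dots,S_t$, we get for $t\ge2$

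$$e_t\le C\,|\mathbb E_{\hat\theta_t}S_1-\mathbb E_\theta S_1|\le2C\,|\bar S_{t-1}-\mathbb E_\theta S_1|.$$

The $S_t$ have uniformly bounded tenth moments. The claim follows from Doob's inequality for the reverse martingale $\bar S_t$ and the Marcinkiewicz–Zygmund inequality. □

**Proof of Lemma 3.6:** We first show that if $(f,h)$ is jointly normal and $f$ has standard deviation $s>0$, then

$$\mathbb E\big(|f|\,1\{|f|\le|h|\}\big)\le C\,\mathbb Eh^2,\tag{A-2}$$

where $C$ depends only on upper bounds for $1/s$ and $\|f\|_2$.

If $\|h\|_2>s/2$, the left side is at most $\|h\|_2\le2\mathbb Eh^2/s$. Otherwise write $h=\lambda f+h'$, with $h'$ independent of $f$. Then $|\lambda|\le\|h\|_2/s\le1/2$ and $\|h'\|_2\le C\|h\|_2$. The event $|f|\le|h|$ implies $|f|\le2|h'|$, and the density of $f$ is at most $1/s$. The left side is therefore at most $4\mathbb E(h')^2/s$, which proves (A-2).

If $h$ is the error in the estimate of $f=f_{D_t}$, a wrong action loses $|f|$ and requires $|f|\le|h|$. Pulls in safe rounds are never wrong. For $D=\emptyset$ we apply (A-2) given the past, with $f=\mu(x_t)$. For $D\ne\emptyset$ we apply it given $\mathcal G_t$, noting that $|x_t|\le L$. When $D\notin\mathcal H$, the resulting bound is $Ce_t^2$, and Lemma 3.5 gives the first claim.

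Now let $D\in\mathcal H$. The bound $\Lambda_D\le CT$ holds because $|x_t|\le L$ whenever $D$ is requested. Put $X_t=(1,x_t,z_{t,D})$. Let $M_t$ be the identity matrix plus the sum of $XX^\top$ over the earlier safe rounds with request $D$.

We use Theorem 2 of [Abbasi-Yadkori et al., 2011]. For a linear model with coefficient vector $w$ and conditionally $\sigma$-sub-Gaussian noise, it states that with probability at least $1-\delta$ the ridge estimates satisfy, for all $t$,

$$\big((\hat w_t-w)^\top M_t(\hat w_t-w)\big)^{1/2}\le\sigma\sqrt{\log\det M_t+2\log(1/\delta)}+|w|.$$

Here the noise $r-f_D$ is normal and independent of $(x,z_D)$, and $X_t$ is bounded in safe rounds. So with probability at least $1-T^{-2}$, the error at any point $X$ satisfies $h^2\le C\log T\cdot X^\top M_t^{-1}X$, for all $t\le T$.

Given $\mathcal G_t$, the error $h$ is an affine function of $z_D$. Both $\mathbb E(h^2\mid\mathcal G_t)$ and $\mathbb E(h^21\{z_D\in Q_D\}\mid\mathcal G_t)$ are comparable to the squared norm of its coefficients, uniformly for $|x_t|\le L$. Let $d_t=X_t^\top M_t^{-1}X_t$ in safe rounds with request $D$, and $d_t=0$ in all others. On the event above, (A-2) gives

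$$\Lambda_D\le C\log T\sum_t\mathbb E(d_t\mid\mathcal G_t).$$

The $d_t$ lie in $[0,K]$ for a constant $K$, so $\sum_td_t\le C\sum_t\log(1+d_t)=C\log\det M_{T+1}\le C\log T$. Since $e^{-a}\le1-a/2$ on $[0,1]$, the variable

$$\exp\Big(\frac1K\sum_t\big(\tfrac12\mathbb E(d_t\mid\mathcal G_t)-d_t\big)\Big)$$

has mean at most one. By Markov's inequality, $\sum_t\mathbb E(d_t\mid\mathcal G_t)\le2\sum_td_t+4K\log T$ with probability at least $1-T^{-2}$. The second claim follows. □

**Proof of Lemma 3.7:** Fix $D\in\mathcal H$. At its request times $|\hat\mu_t|$ is bounded, and $s_D$ is bounded away from zero on $U$. So (3.2) gives $G_n'\ge cn$, and therefore $|\hat s_{D,n}-s_D|\le C|G_n(s_D)|/n$.

When $D_t=D$, we have $\mathbb E(y_t\mid\mathcal G_t)=\mu(x_t)^++g(u_t,s_D)-\ell_t$. The map $a\mapsto a^++g(|a|,s)$ is 1-Lipschitz, and $t_k\ge k$. Hence

$$|G_n(s_D)|\le\max_{k\le n}|Y_k|+C\sum_{k\le n}\sup_{t\ge k}e_t+\Lambda_D,$$

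where $Y_n=\sum_{k\le n}\big(y_{t_k}-\mathbb E(y_{t_k}\mid\mathcal G_{t_k})\big)$, continued with zero increments after the last request.

The increments of the martingale $Y_n$ have bounded tenth moments. Burkholder's inequality and Lemma 3.5 thus give

$$|\hat s_{D,n}-s_D|\le W_n+C\Lambda_D/n,$$

for variables $W_n$ such that $nW_n$ is non-decreasing and $\|W_n\|_{10}\le Cn^{-1/2}$.

Since $nB(n)\ge N^{1/4}$, we have $C\Lambda_D/n\le B(n)/2$ for all $n$ on the event in Lemma 3.6, once $T$ is large. If $n/2<k\le n$, then $W_k\le2W_n$ and $B(k)\ge B(n)$. On that event, the contribution of $D$ to $\zeta_t^2$ is therefore at most

$$\sum_{n\in\{1,2,4,\dots\}}\big((2W_n-B(n)/2)^+\big)^2 .$$

For $n\le N$, the summand is at most $(2W_n)^{10}/(B(n)/2)^8$, whose mean is at most $Cn/N^2$. For $n>N$, its mean is at most $4\mathbb EW_n^2\le C/n$. Both geometric series sum to at most $C/N$. Outside the event, $\zeta_t$ is bounded, which adds at most $CT^{-2}$. □

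# Appendix III

**Proof of Lemma 4.2:** Replace $(\Sigma,\gamma)$ by $(\Sigma+\delta\gamma\gamma^\top,\lambda\gamma)$, with $\delta>0$ small and $\lambda$ close to one. By the Sherman–Morrison formula, every $s_E$ is replaced by $F(s_E)$, for the same function

$$F(s)=\frac{\lambda s}{\sqrt{1+\delta s^2}}.$$

*Type I.* Twins are non-empty and, by Lemma 3.2(a), share a value $s_*>0$. Suppose they are optimal at $u^*$. Put $\lambda^2=1+a\delta$, where

$$a=s_*^2+\frac{2s_*^4}{(u^*)^2+s_*^2}.$$

The derivative of $g(u^*,F(s))$ with respect to $\delta$, at $\delta=0$, is

$$k(s)=\tfrac12\phi(u^*/s)\,s\,(a-s^2),\qquad k(0)=0 .$$

On $(0,\sqrt a)$ the function $\log k$ is strictly concave, and the choice of $a$ makes its derivative vanish at $s_*$. Elsewhere $k\le0$. So $s_*$ is the unique maximiser of $k$.

For small $\delta$, the optimal sets at $u^*$ are therefore exactly those with the same $s$ and the same cost as the twins. These sets still have identical curves, so they are all optimal on an interval.

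*Type II.* We may assume that $\emptyset$ is optimal at zero. By Lemma 3.2(e), every contender $E$ is then optimal at zero, so $\Pi(E)=\phi(0)s_E$. As some set is tangent, there are at least two non-empty contenders. Let $A$ be the cheapest and $D$ the next cheapest.

Choose $\lambda$ so that $F(s_A)-s_A=F(s_D)-s_D$. This linear equation has a solution that tends to one as $\delta\to0$. The new value at zero of a contender $E$ is $\phi(0)(F(s_E)-s_E)$. The function $F(s)-s$ is strictly concave, so it is strictly smaller outside $[s_A,s_D]$ than at the endpoints.

By Lemma 3.2(c), no new contenders appear for small $\delta$. Thus there are still no twins, and $A$ and $D$ are the only optimal sets at zero. By Lemma 3.2(a), no set dearer than $A$ is optimal at any $u>0$, so the active sets are $\emptyset$ and $A$. Since $D$ costs more than $A$, it is not contained in $A$. It is therefore both hidden and tangent. □
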